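# Strongly convergent dynamic programming: the cost of inexact policy improvement

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Van Hee and Van der Wal (1976) proved that Howard's policy iteration method converges in every strongly convergent Markov decision process. Their improvement step makes two demands on the new decision rule. It must attain the supremum up to a tolerance, and it must not fall below the current value. We call the second demand the *safeguard*. We ask what the safeguard is worth, and how much of it can be recovered by changing the evaluation step instead. It turns out that convergence survives without the safeguard, but accuracy does not. The worst-case loss then depends on how far each strategy is evaluated, and for polynomial weights none of the classical choices is the best one.

This dependence does not appear in the known bounds for contracting models. For discount factor $\alpha$ and tolerance $\varepsilon$, Scherrer, Gabillon, Ghavamzadeh and Geist (2012) bound the asymptotic loss by $\varepsilon/(1-\alpha)^2$ at every evaluation depth. For errors in the evaluation step, Scherrer and Thiery (2010) obtain one bound for all mixtures of depths, and Lesner and Scherrer (2013) show that it is attained at every fixed depth. Scherrer (2007) also treats undiscounted models that contract in finitely many steps, where the method affects only the constant in his bound. Weisz, György, Kozuno and Szepesvári (2022) save a factor $1/(1-\alpha)$ by enforcing monotonicity.

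We use the framework of Van Hee and Van der Wal. The *state space* $S$ is countable and the action sets are arbitrary. A *decision rule* $P$ selects an action in each state. We write $P$ also for its transition matrix and $r_P$ for its reward function. (We do not require the transition law to determine the reward. Our examples can be made to satisfy this by duplicating states.) A *strategy* $R=(Q_0,Q_1,\dots)$ is a sequence of decision rules, and $r_n$ denotes the reward at time $n$. All models are assumed to satisfy

$$\sup_R\sum_n \mathbb E_R\, r_n^+<\infty,\qquad \sup_R\sum_n|\mathbb E_R\, r_n|<\infty\qquad\text{on } S,$$

so that $z:=\sup_R\sum_n\mathbb E_R|r_n|$ is finite too. Fix *weights* $1=a_0\le a_1\le\dots$ with $a_n\to\infty$, and define

i) $v:=\sup_R\sum_n\mathbb E_R\,r_n$, and $v_P:=\sum_nP^nr_P$;

ii) $w_a:=\sup_R\sum_na_n|\mathbb E_R\,r_n|$ and $z_a:=\sup_R\sum_na_n\mathbb E_R|r_n|$;

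iii) $L_Px:=r_P+Px$, and $L_P^\infty x:=v_P$;

iv) $\phi(t):=\inf_{N\ge0}\{Nt+1/a_N\}$ for $t\geq 0$.

A model is *strongly convergent* if each state $i$ has weights with $w_a(i)<\infty$.

Let $\mathcal X$ be the set of countable convex combinations of the functions $\sum_{n<K}\mathbb E_R\,r_n$, $0\le K\le\infty$. It contains $0$ and all $v_P$, and each $L_P$ maps it into itself. A *depth law* is a probability distribution $\nu$ on $\{1,2,\dots,\infty\}$. Let $0<\varepsilon\le1$ and let $e$ be the unit function. A *run* starts from some $x_0\in\mathcal X$. At step $n\ge1$ it chooses a decision rule $P_n$ and, with $L_n:=L_{P_n}$, satisfies

$$L_nx_{n-1}\ge\sup_PL_Px_{n-1}-\varepsilon e,\qquad x_n=\sum_{1\le k\le\infty}\nu_kL_n^kx_{n-1}.\tag{1.1}$$

Depth $1$ gives successive approximations and depth $\infty$ gives Howard's method. A fixed depth $m$ gives the value oriented method, or modified policy iteration, of Van Nunen (1976) and Puterman and Shin (1978). A geometric law gives the $\lambda$-policy iteration of Bertsekas and Ioffe (1996). The safeguard is the extra demand $L_nx_{n-1}\ge x_{n-1}$.

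Put $v_n:=v_{P_n}$. We study the worst-case loss

$$E_\nu(\varepsilon):=\sup\ \limsup_{n\to\infty}\,(v-v_n)(i),$$

where the supremum is over all models, all states $i$ with $w_a(i)\le1$ and all runs. For runs with the safeguard we write $E_\nu^*(\varepsilon)$. Note that errors occur only in the maximization, and that the law $\nu$ is the same at every step.

Our upper bounds hold for all weights. For the lower bounds we assume that, for some constant $\kappa$,

$$a_{n+1}\le\kappa a_n,\qquad n=0,1,2,\dots\tag{1.2}$$

The lower bounds come from finite deterministic models with $z_a\le e$, which may depend on $\varepsilon$ and $\nu$. For $a_n=(n+1)^p$, $p>0$, our results say that the worst-case loss has exact order $\varepsilon^s$ as $\varepsilon\downarrow0$, with $s$ as follows.

| method | $s$ | $p=1$ |
|---|---|---|
| any law, with the safeguard | $\frac p{p+1}$ | $1/2$ |
| the best law for the given $\varepsilon$ | $\frac p{p+2}$ | $1/3$ |
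| geometric law, $0<\lambda<1$ fixed | $\frac{p(2p+1)}{(p+1)(2p+3)}$ | $3/10$ |
| successive approximations; Howard's method | $\frac{p^2}{(p+1)^2}$ | $1/4$ |
| the worst fixed depth for the given $\varepsilon$ | $\frac{p^3}{(p+1)(p^2+p+1)}$ | $1/6$ |

The last four rows are without the safeguard. The five exponents are distinct for every $p$. The second is attained by mixing a small amount of Howard's evaluation into successive approximations.

Some conventions will be used throughout. We put $\bar\nu_k:=\nu\{k+1,\dots,\infty\}$. The notation $f\gtrsim g$ means $f\ge Cg$ with $C>0$ depending only on $\kappa$. The function $\phi$ is concave and nondecreasing, with $\phi(0)=\phi(0+)=0$. Hence $\phi(Ct)\le C\phi(t)$ for $C\ge1$. Also $t\le\phi(t)\le1$ for $t\le1$.

## 2. Convergence without the safeguard

In this section we derive the estimates on which all our upper bounds rest. Fix a run and a state $i$ with $w_a(i)\le1$. The letter $\Pi$ denotes a finite, possibly empty, product of decision rules.

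For $x\in\mathcal X$ we have $\Pi|x|\le z$, which justifies the rearrangements of series below. The function $\Pi x$ is an average of sums of expected rewards, all earned after the steps in $\Pi$. Therefore

$$|\Pi x(i)|\le1/a_N\quad\text{if } x\in\mathcal X \text{ and }\Pi\text{ has at least }N\text{ factors.}\tag{2.1}$$

Define $[f]:=\sup_\Pi(\Pi f(i))^+$. This functional is monotone and sublinear, and $[Pf]\le[f]$. Put

$$b_n:=x_{n-1}-L_nx_{n-1},\qquad c_n:=L_nx_{n-1}-x_n,\qquad d_n:=b_n+c_n=x_{n-1}-x_n.$$

Let $b,c,d$ be the upper limits of $[b_n],[c_n],[d_n]$. By (2.1) they are at most $2$.

From $L_n^kx_{n-1}-L_n^{k+1}x_{n-1}=P_n^kb_n$ and (1.1) we obtain

$$b_{n+1}\le\varepsilon e+x_n-L_nx_n=\varepsilon e+\sum_{1\le k<\infty}\nu_kP_n^kb_n\tag{2.2}$$

and, for $N\ge1$,

$$c_n=\sum_{k=1}^{N-1}\bar\nu_kP_n^kb_n+\sum_{N<k\le\infty}\nu_kP_n^N\big(x_{n-1}-L_n^{k-N}x_{n-1}\big).$$

Hence

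$$c\le b\sum_{k=1}^{N-1}\bar\nu_k+\frac{2\bar\nu_N}{a_N},\qquad\text{and in particular}\quad c\le2\phi(b/2).\tag{2.3}$$

These recursions are undiscounted versions of those in Scherrer et al. (2012, lemma 1). Cutting them off after $N$ steps is the device of Van Hee and Van der Wal (1976, theorem 6).

**Lemma 1.** For all $N\ge0$,

$$\limsup_n\,(v-v_n)(i)\le N(\varepsilon+b+c)+4/a_N.$$

In particular the left side is at most $4\phi(\varepsilon+b+c)$.

*Proof:* For every decision rule $Q$ we have $x_k\ge L_Qx_{k-1}-\varepsilon e-c_k$. So for $R=(Q_0,Q_1,\dots)$ and $n>N$,

$$x_{n-1}(i)\ge L_{Q_0}\cdots L_{Q_{N-1}}x_{n-1-N}(i)-N\varepsilon-\sum_{k=n-N}^{n-1}[c_k].$$

By (2.1) the first term on the right is within $2/a_N$ of the total reward of $R$. Taking the supremum over $R$ gives

$$\limsup_n\,(v-x_{n-1})(i)\le N(\varepsilon+c)+2/a_N.$$

Further, $x_{n-1}-v_n=\sum_{k<N}P_n^kb_n+P_n^N(x_{n-1}-v_n)$. At $i$ the upper limit of this is at most $Nb+2/a_N$. □

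**Theorem 1.** For every depth law,

$$E_\nu^*(\varepsilon)\le4\phi(\varepsilon)\qquad\text{and}\qquad E_\nu(\varepsilon)\le20\,\phi(\phi(\phi(\varepsilon))).$$

*Proof:* With the safeguard $b=0$, and so $c=0$ by (2.3). In general, $N$ applications of (2.2) followed by (2.1) give $b\le N\varepsilon+2/a_N$. Thus $b\le2\phi(\varepsilon)$ and $c\le2\phi(\phi(\varepsilon))$, so that $\varepsilon+b+c\le5\phi(\phi(\varepsilon))$. Now use lemma 1. □

**Corollary 1.** Let the model be strongly convergent, and let (1.1) hold with tolerances $\varepsilon_n\to0$. Then $v_n\to v$ pointwise, for every depth law and without the safeguard.

To see this, fix $i$, choose its weights and scale the rewards so that $w_a(i)\le1$. For each $\varepsilon$, a tail of the sequence is then a run with tolerance $\varepsilon$.

## 3. Acyclic models

In this section we assume (1.2) and prepare the lower bounds. An *acyclic model* is a finite deterministic model whose only cycles are loops at absorbing *terminal* states, with reward zero. It has a *root* $g$ from which all states can be reached. Actions are called *moves*. The *height* of a state is the length of the longest path from it to a terminal state, and the height of the model is that of $g$.

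At step $k$, a move to state $j$ with reward $\rho$ has *rating* $\rho+x_{k-1}(j)$. A run may choose any move whose rating is within $\varepsilon$ of the best. Where we specify nothing, a best move is chosen.

A *history* is an initial part of a run with $x_0=v$. It can be prolonged. It can also be delayed, by first repeating an optimal decision rule.

If $x_{k-1}=v$ at all heights below $h$, then an exact step gives $x_k=v$ at all heights up to $h$. So finitely many exact steps lead from any $x\in\mathcal X$ to $v$. Consequently every history can be repeated infinitely often within one run, whatever $x_0$ is.

Write $\tilde a_n:=a_{3n}$. The *size* of a path is the sum of its absolute rewards.

**Lemma 2.** Suppose that each path from the root splits into at most three consecutive parts, possibly empty. Let part $j$ have at most $n_j+2$ moves and size at most $\tau_j$, where $\tau_j\tilde a_{n_l}\le C$ for all $l\le j$, and $C\ge1$. Then $z_a\le3\kappa^5Ce$. If moreover some history has $(v-v_n)(g)\ge D$, then $E_\nu(\varepsilon)\ge D/(3\kappa^5C)$.

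*Proof:* A move in part $j$ is made no later than time $3\max_{l\le j}n_l+5$. So each part contributes at most $\kappa^5C$ to $z_a(g)$, and $z_a$ is largest at the root. Now divide all rewards by $3\kappa^5C$. This preserves histories, since differences of ratings only shrink. □

For $t>0$ let $\ell(t)$ be the least positive integer $\ell$ with $\ell t\,\tilde a_\ell>1$. Minimality, and the choice $N=3\ell$ in the definition of $\phi$, give

$$\ell t\,\tilde a_{\ell-1}\le\max(2,t),\qquad\ell t\ge\phi(t)/4\qquad(\ell=\ell(t)).\tag{3.1}$$

As a first example take a line of length $\ell(\varepsilon)$, on which each transition can be made either free or at cost $\varepsilon$. Let $P$ always pay, and put $x_0=v_P$ and $P_n=P$. This run has the safeguard. After scaling as in lemma 2 it shows that $E_\nu^*(\varepsilon)\gtrsim\phi(\varepsilon)$. So the first bound of theorem 1 has the right order.

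Without the safeguard, a falling value can make a costly move look acceptable. This mechanism is due to Bertsekas and Tsitsiklis (1996, example 6.4). We need two forms of it that can be attached to an arbitrary acyclic model $G$ with a given history. Put

$$y_0:=x_0,\qquad y_n:=\sum_k\nu_kL_n^{k-1}x_{n-1},\qquad\text{so that } x_n=L_ny_n\quad(n\ge1).$$

If $P_n$ moves from $u$ to $g$ with reward $\rho$, then $x_n(u)=\rho+y_n(g)$.

**Lemma 3.** Let $\eta\ge0$, and let $n\ge0$ be the first index with $y_n(g)-x_n(g)\ge\eta$. Add states $u_0,\dots,u_\ell$ to $G$, with new root $u_\ell$. Give each $u_j$ a free move to $g$ and, for $j\ge1$, a move to $u_{j-1}$ with reward $-(\eta+\varepsilon)$. Then there is a history in which $x_n(u_j)=y_n(g)$ for all $j$, and $P_{n+1}$ makes all $\ell$ costly moves. Thus

$$(v-v_{n+1})(u_\ell)\ge\ell(\eta+\varepsilon).$$

*Proof:* We have $v(u_j)=v(g)$. So $x_k(u_j)=y_k(g)$ for $k=0$ and for as long as the free moves are chosen. At step $k+1$ the two ratings are then $x_k(g)$ and $y_k(g)-\eta-\varepsilon$. For $k<n$ the first is larger. For $k=n$ the second is at least the first minus $\varepsilon$. □

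**Lemma 4.** Suppose that $x_{n-1}(g)-y_n(g)\ge\delta>0$, and let $\ell\ge1$. Then there is an acyclic model with a history whose loss at the root is at least $\ell\delta$. Each path consists of at most $\ell+1$ moves, of total size at most $\ell\delta+|x_{n-1}(g)|$, possibly followed by a path of $G$.

*Proof:* Take a line $u_{\ell+1}\to u_\ell\to\dots\to u_0$ of free moves, with root $u_{\ell+1}$ and $u_0$ terminal. For $1\le j\le\ell$ take a copy $G_j$ of $G$, with its history delayed by $j-1$ steps. Give $u_j$ a move to the root of $G_j$ with reward $-(j-1)\delta-x_{n-1}(g)$. Give $u_{\ell+1}$ a move to $u_0$ with reward $-\ell\delta$.

We arrange by induction that $x_{n+j-1}(u_j)\le-j\delta$ for $0\le j\le\ell$. This holds for $j=0$. At step $n+j-1$ the move from $u_j$ into $G_j$ has rating $-(j-1)\delta$, and the free move has no better rating. Choosing the former gives the claim.

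At step $n+\ell$ the root may therefore choose its costly move, although $v(u_{\ell+1})\ge0$. □

**Lemma 5.** Let $G$ have height at most $M+1$, paths of size at most $\tau$, and a history with $d_n(g)\ge D>0$. Suppose that $1\le\ell\le M$ and

$$\tau\,\tilde a_{M-1}\le6,\qquad\ell(D/2+\varepsilon)\,\tilde a_{\ell-1}\le6.$$

Then $E_\nu(\varepsilon)\gtrsim\ell D$.

*Proof:* Since $d_n=(x_{n-1}-y_n)+(y_n-x_n)$, we can apply either lemma 4 with $\delta=D/2$ or lemma 3 with $\eta=D/2$. The loss is at least $\ell D/2$. As $|x_{n-1}(g)|\le\tau$, lemma 2 applies with $C=12$ and

$$(n_1,\tau_1)=\big(\ell-1,\ \ell(D/2+\varepsilon)+\tau\big),\qquad(n_2,\tau_2)=(M-1,\ \tau).\qquad\square$$

## 4. Evaluation to a fixed depth

In this section $\nu$ is concentrated at a finite depth $m$. Define

$$\beta:=\inf_{K\ge0}\{K\varepsilon+1/a_{Km}\},\qquad\gamma:=\min\{m\beta,\phi(\beta)\}.$$

Then $\varepsilon\le\beta\le\gamma\le1$.

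**Theorem 2.** We have $E_\nu(\varepsilon)\le20\,\phi(\gamma)$. If (1.2) holds, then also $E_\nu(\varepsilon)\gtrsim\phi(\gamma)$.

*Proof:* Here (2.2) reads $b_{n+1}\le\varepsilon e+P_n^mb_n$, so $b\le2\beta$. By (2.3) we have $c\le(m-1)b$ and $c\le2\phi(\beta)$. Thus $\varepsilon+b+c\le5\gamma$, and lemma 1 gives the upper bound.

For the lower bound let $K\ge0$ be the largest integer with $K\varepsilon\,\tilde a_{Km}\le1$, and put $t:=(K+1)\varepsilon$. Then $t\le2$. Using $3(K+1)$ in the infimum shows that $\beta\le4t$.

Let $G$ be a line $0\to1\to\dots\to Km$ of free moves, with root $0$. Give each state $jm-1$, $1\le j\le K$, a second move to its successor, with reward $-\varepsilon$. Every decision rule is then allowed at every step. For $1\le k\le K$ let $P_k$ pay only in state $(K-k+1)m-1$.

The path that defines $x_K(0)=(L_K^m\cdots L_1^mx_0)(0)$ pays all $K$ costs. On the path that defines $y_K(0)$ each change of decision rule comes one move earlier, and no cost is paid. So $x_K(0)=-K\varepsilon$ and $y_K(0)=0$. For $k<K$ we have $y_k(0)-x_k(0)\le k\varepsilon$. Hence lemma 3 applies with $\eta=K\varepsilon$ and $n=K$.

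If $m=1$, use it with $\ell=\ell(t)$. The loss is at least $\ell t\ge\phi(\beta)/16$, and $\beta=\gamma$. Lemma 2 applies with $C=2$ to the two parts $(n_j,\tau_j)=(\ell-1,\ell t)$ and $(Km,K\varepsilon)$.

If $m\ge2$, use lemma 3 with length $\ell':=\min\{m-1,\ell(t)\}$, and put $\delta:=\ell't$. By (3.1),

$$2\ge\delta\ge\min\{mt/2,\ \phi(t)/4\}\ge\gamma/16.$$

All rewards are nonpositive, so at the new root $x_K=0$ and $y_{K+1}=L_{K+1}^{m-1}x_K\le-\delta$. Now apply lemma 4 with $\ell=\ell(\delta)$. The loss is at least $\ell\delta\ge\phi(\gamma)/64$. The three parts of a path have

$$(n_j,\tau_j)=(\ell-1,\ \ell\delta),\quad(\ell'-1,\ \delta),\quad(Km,\ K\varepsilon).$$

The $\tau_j$ are nonincreasing and $\tau_j\tilde a_{n_j}\le2$, so lemma 2 applies again. □

Always $\gamma\ge\phi(\varepsilon)$, with equality for $m=1$. So under (1.2) no fixed depth improves on the order $\phi(\phi(\varepsilon))$ of successive approximations.

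Intermediate depths can be strictly worse. Let $a_n=(n+1)^p$ and $q=p/(p+1)$. Up to constants depending on $p$ we have $\phi(t)=t^q$ for $t\le1$, and $\beta=\max\{\varepsilon,(\varepsilon/m)^q\}$. As $m$ grows, $m\beta$ increases and $\beta^q$ does not. They meet when $m$ is of order $\varepsilon^{-p/(p^2+p+1)}$, and this gives the last row of the table.

## 5. Geometric depths

In this section $0\le\lambda\le1$, $\mu:=1-\lambda$ and $\nu_k=\mu\lambda^{k-1}$. The case $\lambda=1$ means depth $\infty$. In all cases $y_n=\mu x_{n-1}+\lambda x_n$, and therefore

$$x_n=\mu L_nx_{n-1}+\lambda L_nx_n,\qquad c_n=\lambda P_nd_n,\qquad b_{n+1}\le\varepsilon e+\mu P_nd_n.\tag{5.1}$$

Define

$$\sigma_N:=\sqrt{1+\lambda\mu N},\qquad\psi:=\inf_{N\ge0}\Big\{N\varepsilon+\frac1{\sigma_Na_N}\Big\}.$$

Two lemmas will determine how far the values can fall in one step. The factor $\sigma_N$ resembles the rate for averaged iterations of a nonexpansive map, see Cominetti, Soto and Vaisman (2014). Here the map changes at every step and need not be nonexpansive, so we use a different argument.

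**Lemma 6.** In the setting of section 2, $d\le4\psi$.

*Proof:* As $d\le2$, we need only consider $N\ge1$. Fix such an $N$, an index $n>2N$ and a product $\Pi$.

Define a random sequence by $n_0=n$ and, independently at each time, $n_{t+1}=n_t$ with probability $\lambda$ and $n_{t+1}=n_t-1$ with probability $\mu$. Let $\mathbb E$ refer to this sequence. For $0\le t\le2N$ put

$$\Pi_t:=\Pi P_{n_1}\cdots P_{n_t},\qquad D_t:=\Pi_td_{n_t}(i).$$

By (5.1), $d_k\le\varepsilon e+\mu P_{k-1}d_{k-1}+\lambda P_kd_k$ for $k\ge2$. Hence

$$\mathbb ED_t\ge D_0-t\varepsilon.\tag{5.2}$$

For $N\le t\le2N$ define

$$T_tx:=\Pi_NL_{n_{N+1}}\cdots L_{n_t}x\,(i),\qquad A_t:=T_tx_{n_t-1},\qquad B_t:=T_tx_{n_t}.$$

The functional $T_t$ is affine and monotone, and $A_t-B_t=D_t$. By (2.1), $T_t$ maps $\mathcal X$ into $[-\tau,\tau]$, where $\tau:=1/a_N$. Thus

$$F_t:=(\tau+A_t)^2+(\tau-B_t)^2\in[0,8\tau^2].$$

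Condition on the sequence up to time $t<2N$, and let $k=n_t$. With probabilities $\lambda$ and $\mu$ respectively, the pair $(A_{t+1},B_{t+1})$ equals

$$(A',B')=(T_tL_kx_{k-1},\ T_tL_kx_k)\quad\text{or}\quad(A'',B'')=(T_tL_{k-1}x_{k-2},\ T_tL_{k-1}x_{k-1}).$$

From (5.1) and (1.1),

$$B_t=\mu A'+\lambda B',\qquad A_t=\mu A''+\lambda B'',\qquad A'\ge B''-\varepsilon.$$

The last inequality implies

$$(\tau+A')^2\ge(\tau+B'')^2-4\tau\varepsilon,\qquad(\tau-B'')^2\ge(\tau-A')^2-4\tau\varepsilon.$$

So the conditional expectation of $F_{t+1}$ is at least

$$\begin{aligned}&\lambda(\tau+B'')^2+\mu(\tau+A'')^2+\lambda(\tau-B')^2+\mu(\tau-A')^2-4\tau\varepsilon\\&\qquad=F_t+\lambda\mu\{(A'-B')^2+(A''-B'')^2\}-4\tau\varepsilon.\end{aligned}$$

It follows that $\mathbb EF_{t+1}\ge\mathbb EF_t+\lambda\mu\,\mathbb ED_{t+1}^2-4\tau\varepsilon$.

Put $\Delta:=(D_0-2N\varepsilon)^+$. By (5.2) we have $\mathbb ED_t^2\ge\Delta^2$ for all $t\le2N$. Summing over $N\le t<2N$ gives $\lambda\mu N\Delta^2\le8\tau^2+4\tau N\varepsilon$. Also $\Delta^2\le\mathbb ED_N^2\le4\tau^2$. Hence

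$$\sigma_N^2\Delta^2\le12\tau^2+4\tau N\varepsilon,$$

and so $\Delta\le4\tau/\sigma_N+N\varepsilon$. We conclude that $\Pi d_n(i)=D_0\le3N\varepsilon+4/(\sigma_Na_N)$. □

**Lemma 7.** For each $M\ge1$ there is an acyclic model of height at most $M+1$, with paths of size at most $M\varepsilon\sigma_M$, which has a history with $d_n(g)\ge M\varepsilon/10$.

*Proof:* Measure rewards in units of $M\varepsilon\sigma_M$, so that the tolerance becomes $\varepsilon':=1/(M\sigma_M)$. We use models with a nonterminal root, in which only the moves into terminal states carry a reward, and these rewards lie in $[0,1]$. Call an interval $[B,A]$ *$t$-attainable* if such a model of height at most $t+1$ has a history with $x_{n-1}(g)=A$ and $x_n(g)=B$ for some $n\geq 1$. All one-point intervals in $[0,1]$ are $0$-attainable.

A subinterval of a $t$-attainable interval is again $t$-attainable. To see this, take the nondecreasing affine map from the interval onto the subinterval. It has slope at most $1$ and a fixed point in $[0,1]$, so it maps $[0,1]$ into itself. Apply it to all final rewards. All ratings and all $x_k$ at nonterminal states are then transformed by the same map, so the same choices remain allowed.

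The *odds* of $s\in(0,1)$ are $s/(1-s)$. The *ratio* of $[B,A]\subset(0,1)$ is the odds of $A$ divided by the odds of $B$. We show by induction on $t\le M$ that all intervals of ratio at most $1+t\varepsilon'/2$ are $t$-attainable.

Assume this for some $t<M$, and put $\rho:=1+t\varepsilon'/2$. Let $s\in(0,1)$ have odds $o$, and let $s^+$ and $s^-$ have odds $\rho o$ and $o/\rho$. After suitable delays we have two models, with roots $g^+$ and $g^-$, and an $n\geq 2$ such that

$$x_{n-2}(g^+)=s^+,\qquad x_{n-1}(g^+)=x_{n-1}(g^-)=s,\qquad x_n(g^-)=s^-.$$

Let $g^0$ be the root of a copy of the second model, with the same choices and with rewards divided by $1+\varepsilon'$. Add a new root $g$ with free moves to $g^+$, $g^-$ and $g^0$.

At step $n-1$ choose the better of $g^+$ and $g^-$. This is a best move and its rating is at least $s^+$. At step $n$ the three ratings are $s$, $s$ and $s/(1+\varepsilon')$, so we may choose $g^0$. This gives

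$$x_{n-1}(g)\ge A:=\mu s^++\lambda s,\qquad x_n(g)=\frac B{1+\varepsilon'},\quad\text{where } B:=\mu s+\lambda s^-.$$

Put $\xi:=\lambda+\mu\rho$ and $\zeta:=\lambda\rho+\mu$, so that $\xi\zeta=\rho+\lambda\mu(\rho-1)^2$. The odds of $A$ are $o(\xi+\rho o)/(1+\zeta o)$ and those of $B$ are $o(\xi+o)/(\rho+\zeta o)$. The ratio $\rho'$ of $[B,A]$ therefore satisfies

$$\rho'=\frac{\rho\xi+(\xi\zeta+\rho^2)o+\rho\zeta o^2}{\xi+(\xi\zeta+1)o+\zeta o^2}\ \ge\ \frac{\xi\zeta+\rho^2}{\xi\zeta+1}=\rho-\frac{\lambda\mu(\rho-1)^3}{\xi\zeta+1}.$$

Since $\rho-1\le1/(2\sigma_M)$ and $\lambda\mu\le\sigma_M^2/M$, we get $\rho'\ge\rho-\varepsilon'/8$. Also $\rho'\ge1$. Hence the ratio of $[B/(1+\varepsilon'),A]$ is at least $(1+\varepsilon')\rho'\ge\rho+\varepsilon'/2$. As $s$ varies, $A$ takes all values in $(0,1)$. Passing to subintervals completes the induction.

For $t=M$ take the interval with left endpoint $1/2$ and ratio $1+\theta$, where $\theta=1/(2\sigma_M)$. Its length is $\theta/(4+2\theta)\ge1/(10\sigma_M)$, which is $M\varepsilon/10$ in the original units. □

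**Theorem 3.** For $0\le\lambda\le1$ we have $E_\nu(\varepsilon)\le24\,\phi(\psi)$. If (1.2) holds, then also $E_\nu(\varepsilon)\gtrsim\phi(\psi)$.

*Proof:* By (5.1) and lemma 6, $\varepsilon+b+c\le2\varepsilon+d\le6\psi$. Lemma 1 gives the upper bound.

Let $M$ be the least positive integer with $M\varepsilon\sigma_M\tilde a_M>1$, and put $\tau:=M\varepsilon\sigma_M$. The choice $N=3M$ shows that $\psi\le4M\varepsilon$. Also $\tau\tilde a_{M-1}\le3$. This is clear for $M=1$, and otherwise it follows from $M\sigma_M\le2\sqrt2\,(M-1)\sigma_{M-1}$.

Put $t:=2M\varepsilon\le6$ and $\ell:=\ell(t)$. Since $2M\ge\sigma_M$, we have $Mt\,\tilde a_M>1$, and so $\ell\le M$. With $D:=M\varepsilon/10$ we have $D/2+\varepsilon\le t$. By (3.1), lemma 5 applies to the model of lemma 7. It gives

$$E_\nu(\varepsilon)\gtrsim\ell t\ge\phi(t)/4\ge\phi(\psi)/8.\qquad\square$$

For $\lambda=1$ we have $\psi=\phi(\varepsilon)$. So, under (1.2), removing the safeguard from Howard's method changes the order of the loss from $\phi(\varepsilon)$ to $\phi(\phi(\varepsilon))$.

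For fixed $0<\lambda<1$ and $a_n=(n+1)^p$, the order of $\psi$ is $\varepsilon^{(2p+1)/(2p+3)}$. For these weights a geometric depth is thus strictly better than both of its extremes.

## 6. The best depth law

In this section the depth law is arbitrary. We show that the smallest possible loss without the safeguard is governed by

$$\chi(\varepsilon):=\min_{N\ge1}\{N^2\varepsilon+1/a_N\}.$$

The next construction is an acyclic relative of the example of Lesner and Scherrer (2013). A renewal identity makes it work for all laws.

**Lemma 8.** For every depth law and every $s\ge0$ there is an acyclic model $G_s$ of height $s$, with paths of size at most $s^2\varepsilon$, which has a history with $d_n(g)=s\varepsilon$.

*Proof:* Define $U(t):=0$ for $t\le0$, and $U(t):=1+\sum_{1\le j<\infty}\nu_jU(t-j)$ for $t\ge1$. Taking differences in $s$ shows that

$$\sum_{j\ge0}\bar\nu_jU(s-j)=s,\qquad s\geq 0.\tag{6.1}$$

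In our models each move from a nonterminal state lowers the height by one. In any history of such a model, $b_1\le\varepsilon e$ and all $b_k$ vanish at terminal states. By (2.2) and induction on $k$ we get $b_k\le\varepsilon U(t)$ at height $t$. Moreover $d_k=\sum_{j\ge0}\bar\nu_jP_k^jb_k$. So (6.1) yields

$$d_k\le s\varepsilon\quad\text{at height } s,\text{ for all }k.\tag{6.2}$$

We construct $G_s$, a history and an index $n$ with the following property. On the path that $P_n$ follows from the root, $b_n=\varepsilon U(t)$ at each height $t$. By (6.1) this implies $d_n(g)=s\varepsilon$. For $G_0$ take one terminal state and $n=1$.

Given $G_s$, take two copies with roots $g'$ and $g''$, and delay the history of the second by one step. Add a root $g$ with a free move to $g'$ and a move to $g''$ with reward $-(s+1)\varepsilon$.

At step $k$ the rating of the first move exceeds that of the second by $(s+1)\varepsilon-d_{k-1}(g')$, where $d_0:=0$. By (6.2) this is at least $\varepsilon$, and for $k=n+1$ it equals $\varepsilon$. So we may choose $g'$ up to step $n$, and $g''$ at step $n+1$. Then (2.2) holds with equality at $g$:

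$$b_{n+1}(g)=\varepsilon+\varepsilon\sum_{1\le j<\infty}\nu_jU(s+1-j)=\varepsilon U(s+1).$$

The rest of the path of $P_{n+1}$ lies in the delayed copy, where the property holds by induction. Finally, the paths of $G_s$ have size at most $(1+\dots+s)\varepsilon\le s^2\varepsilon$. □

**Theorem 4.**

i) If (1.2) holds, then $E_\nu(\varepsilon)\gtrsim\chi(\varepsilon)$ for every depth law $\nu$.

ii) Let $N$ attain the minimum in $\chi(\varepsilon)$, and take $\nu_1=1-1/N$ and $\nu_\infty=1/N$, that is,

$$x_n=\Big(1-\frac1N\Big)L_nx_{n-1}+\frac1N\,v_n.$$

Then $E_\nu(\varepsilon)\le6\chi(\varepsilon)$.

iii) The law $\nu_k=1/(k(k+1))$, which depends neither on $\varepsilon$ nor on the weights, satisfies

$$E_\nu(\varepsilon)\le\big(11+4\log(1/\varepsilon)\big)\,\chi(\varepsilon).$$

*Proof:* i) Let $M$ be the least positive integer with $M^2\varepsilon\,\tilde a_M>1$. Then $M^2\varepsilon\,\tilde a_{M-1}\le4$, and the choice $N=3M$ gives $\chi(\varepsilon)\le10M^2\varepsilon$. Apply lemma 5 to $G_M$ with $\tau=M^2\varepsilon$, $D=M\varepsilon$ and $\ell=M$.

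ii) By (2.2), $b\le\varepsilon+(1-1/N)b$, so $b\le N\varepsilon$. By (2.3), $c\le(N-1)\varepsilon+2/(Na_N)$. Lemma 1 now bounds the loss by $2N^2\varepsilon+6/a_N$.

iii) Let $N$ be as in ii). Summation by parts gives

$$\sum_{k\ge N}\nu_kP_n^kb_n=\sum_{j>N}(\nu_{j-1}-\nu_j)\,P_n^N\big(x_{n-1}-L_n^{j-N}x_{n-1}\big).$$

The coefficients on the right are positive and sum to $\nu_N$. So (2.1) and (2.2) yield $b\le\varepsilon+(1-1/N)b+2\nu_N/a_N$, whence

$$b\le N\varepsilon+\frac2{Na_N}.$$

Since $\bar\nu_k=1/(k+1)$, (2.3) gives $c\le b\log N+2/(Na_N)$. By lemma 1 the loss is at most $8(1+\log N)\chi(\varepsilon)$. Finally $N^2\varepsilon\le\chi(\varepsilon)\le2$, so that $\log N\le\frac12\log(2/\varepsilon)$. □

For $a_n=(n+1)^p$ the order of $\chi(\varepsilon)$ is $\varepsilon^{p/(p+2)}$, while that of $\phi(\varepsilon)$ is $\varepsilon^{p/(p+1)}$. For these weights no depth law can replace the safeguard, although the laws in ii) and iii) do better in order than every fixed or geometric depth. We do not know whether a single law attains the order $\chi(\varepsilon)$ for all $\varepsilon$, without the logarithm.
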